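# Node-Private Counting of Connected Components Beyond Lipschitz Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalemaj, Raskhodnikova, Smith, and Tsourakakis gave a polynomial-time node-private algorithm for the number of connected components. They bounded its error by the down-sensitivity of the spanning forest size, which is a maximum over all induced subgraphs. We ask how well an efficient algorithm can do against $DS_\lambda$, the version that sees only subgraphs missing at most $\lambda=O(\log n)$ vertices. Error $DS_\lambda$ is known to be achievable in time $n^{O(\log n)}$, while Lipschitz underestimates can exceed it by a factor of $n^{1-o(1)}$.

For all constants $\varepsilon,\gamma>0$, we give an $\varepsilon$-node-private algorithm that runs in expected polynomial time and has one-sided error $n^\gamma(DS_\lambda+1)$ with high probability. Under Gap-ETH, the factor $n^\gamma$ in this guarantee cannot be improved to $n^{o(1)}$. If planted clique needs quasipolynomial time, then a polylogarithmic factor is impossible even with two-sided error. The algorithm summarizes the small vertex cuts of a graph by at most $n$ sets, in a way that is stable under inserting or deleting a node.

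## 1 Introduction

The number of connected components is among the first statistics that one computes about a network. When the nodes are people, publishing it calls for *node differential privacy* [DMNS06, BBDS13, KNRS13, CZ13], which hides any one node together with its edges. One node can merge all components, so the error of a private algorithm has to be measured instance by instance.

Let $f_{cc}(G)$ be the number of components of an $n$-vertex graph $G$, and let $f_{sf}(G)=n-f_{cc}(G)$ be the size of a spanning forest. Kalemaj, Raskhodnikova, Smith, and Tsourakakis [KRST23] estimate these in polynomial time with error $\Delta^*\cdot\widetilde O(\ln\ln n/\varepsilon)$, where $\Delta^*$ is the least maximum degree of a spanning forest. They show that $\Delta^*$ exceeds the *down-sensitivity* of $f_{sf}$ by at most one. This is the largest effect of deleting one vertex from any induced subgraph of $G$, however far that subgraph is from $G$.

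**Down-sensitivity at a given depth.** Privacy says little about graphs at distance much more than $(\ln n)/\varepsilon$. This suggests the following benchmark.

**Definition 1.1 (Down-sensitivity at depth $\lambda$ [FDY22, LRSS25]).** With $X$ ranging over sets of at most $\lambda$ vertices, let
$$DS_\lambda(G)=\max_X\big(f_{sf}(G)-f_{sf}(G-X)\big)=\max_X\big(f_{cc}(G-X)-f_{cc}(G)+|X|\big).$$

We always have $DS_\lambda(G)\le\lambda\Delta^*$. The Shifted Inverse mechanism of Fang, Dong, and Yi [FDY22] has error $DS_\lambda(G)$ for $\lambda=O((\ln n)/\varepsilon)$, but it enumerates all vertex sets of size $\lambda$. The benchmark is close to unavoidable. Some single deletion within depth $\lambda$ changes $f_{sf}$ by at least $DS_\lambda(G)/\lambda$, and a private algorithm cannot reliably tell the graphs before and after that deletion apart.

**The limit of Lipschitz extensions.** The algorithm of [KRST23] releases a $\Delta$-Lipschitz function $h\le f_{sf}$ with noise of scale $\Delta/\varepsilon$. If $G$ is connected and has a vertex cover of size $a$, then every such $h$ has $h(G)\le a\Delta$. For constant $\varepsilon$, bias plus noise is therefore $\Omega(n/a)$ for every choice of $\Delta$. On $K_{\lambda+1,\,n-\lambda-1}$ this is $\Omega(n/\log n)$, although $DS_\lambda=\lambda$.

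We ask how much of this nearly linear gap is inherent to polynomial time.

### 1.1 Our Results

The gap can be reduced to an arbitrarily small power of $n$.

**Theorem 1.2 (Main algorithm).** *For all constants $\varepsilon,\gamma>0$, there is an $\varepsilon$-node-private algorithm $\mathcal A$ with expected polynomial running time such that the following holds for $\lambda=(17/\varepsilon)\ln n$. On every sufficiently large $n$-vertex graph $G$, with probability at least $1-1/n$,*
$$f_{cc}(G)\ \le\ \mathcal A(G)\ \le\ f_{cc}(G)+n^\gamma\big(DS_\lambda(G)+1\big).\tag{1}$$

We know of no earlier polynomial-time guarantee of this form for any $\gamma<1$. The theorem follows from a tradeoff between time and accuracy.

**Theorem 1.3 (Tradeoff).** *Let $\varepsilon>0$, $\beta\in(0,1)$, and let $N\ge1$ be an integer. Put $\lambda=2\lceil\frac2\varepsilon\ln\frac{N+1}{\beta}\rceil$. For an integer $1\le t\le\lambda$, put $A=(et)^{\lambda/t}$. There is an $\varepsilon$-node-private algorithm $\mathcal A$ with running time $n^t\cdot\mathrm{poly}(n,N,\lambda,A)$ such that, if $n\le N$, then with probability at least $1-\beta$,*
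$$f_{cc}(G)\ \le\ \mathcal A(G)\ \le\ f_{cc}(G)+A\cdot DS_\lambda(G)+2\lambda^3.$$

#### 1.1.1 Our construction

As in [FDY22], it suffices to compute estimates $\phi_0(G),\dots,\phi_\lambda(G)$ that *interleave*, meaning that $\phi_j(G')\le\phi_{j+1}(G)$ for all node-neighbors $G,G'$. The ideal choice is $\max_{|X|\le j}f_{cc}(G-X)$, up to additive terms. An arbitrary approximation to it need not interleave, so we build a stable approximation in two steps.

First, we consider set systems, where the task is to find $j$ elements that contain many of the given sets. We define a relaxation that interleaves exactly and has ratio $(et)^{\lambda/t}$. It combines a linear program over small subsets with $t$ levels of branching. The obvious ratio $2^\lambda$ would be useless, since it exceeds $n$ when $\varepsilon\le1$.

Second, we turn a graph into a set system. We order the vertices and associate with each vertex at most one small cut separating it from the earlier vertices. A new node may destroy many of these cuts. However, the destroyed cuts form $O(\lambda)$ nested chains, and the relaxation puts weight $O(\lambda)$ on each chain.

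#### 1.1.2 Optimality of the ratio

The exponent in the running time of Theorem 1.2 grows as $\gamma\to0$. This is necessary. The two hypotheses used below are stated in Section 2.

**Theorem 1.4 (Matching lower bound).** *Assume Gap-ETH. For all constants $\varepsilon,a,\tau>0$, there is $\gamma>0$ such that no $\varepsilon$-node-private algorithm with expected running time $O(n^\tau)$ satisfies (1) with $\lambda=a\ln n$, with probability at least $1-1/n$, on all sufficiently large graphs.*

The proof uses the left inequality in (1). This one-sidedness is shared by Shifted Inverse, and by the algorithm of [KRST23] once its output is shifted by a tail bound on its noise. Without it, we prove a smaller lower bound, which holds at any polylogarithmic depth.

**Theorem 1.5 (Two-sided error).** *Assume the quasipolynomial planted clique hypothesis. For all constants $\varepsilon,a,\tau>0$, there is $\gamma>0$ such that no $\varepsilon$-node-private algorithm with expected running time $O(n^\tau)$ satisfies*
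$$|\mathcal A(G)-f_{cc}(G)|\le e^{\gamma\sqrt{\ln n}}\big(DS_\lambda(G)+1\big),\qquad\lambda=(\ln n)^a,$$
*with probability at least $1-1/n$, on all sufficiently large graphs.*

Thus, under either hypothesis, the private accuracy available in quasipolynomial time is not available in polynomial time, although $f_{cc}$ itself takes linear time to compute.

#### 1.1.3 Performance on specific graph families

On $K_{\lambda+1,\,n-\lambda-1}$, the error drops from $\Omega(n/\log n)$ to $O(n^\gamma\log n)$.

For an example without twin vertices, subdivide every edge of $K_m$ once. The result has a vertex cover of size $m=\Theta(\sqrt n)$, so Lipschitz underestimates have error $\Omega(\sqrt n)$. After $\lambda\le m-2$ deletions, the surviving original vertices still lie in one component. Hence $DS_\lambda\le\lambda+\binom\lambda2$, and our error is $O(n^\gamma\log^2n)$.

On graphs with small $\Delta^*$, the algorithm of [KRST23] is more accurate than ours. One can split the privacy budget between their shifted estimate and ours and report the smaller value, which has the smaller of the two errors.

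### 1.2 Prior Work on Instance-Based Private Estimation

Apart from [KRST23], the work closest to ours is [FDY22]. Our final sampling step is their mechanism, in the interior-point form of Linder et al. [LRSS25]. Fang et al. also give polynomial-time approximate versions for sums, selection, maximum frequency, and distinct counts. Interleaving sequences computed by linear programs go back to Chen and Zhou [CZ13], and optimality over down-neighborhoods was introduced by Dong et al. [DFYTM22].

With only black-box access to a statistic, achieving its down-sensitivity at depth $\lambda$ takes $n^{\Omega(\lambda)}$ queries [LRSS25]. Brown et al. [BLMS26] handle monotone statistics in polynomial time, with accuracy relative to random subsamples of the data. That benchmark does not suit $f_{cc}$, since a constant-rate subsample of a path has $\Omega(n)$ components. The node-private projections of [JSW24, ASSSU26] give guarantees in terms of a degree bound.

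Our set-system problem is Densest $k$-Subhypergraph. Under a planted clique hypothesis, it has no fixed-parameter $2^{o(k)}$-approximation [MRS21], even with a larger budget [ALLS24]. The proof of Theorem 1.5 follows this line in using cliques as hyperedges. It additionally needs the instance to have low sensitivity after the planted clique is deleted. Theorem 1.4 needs a gap polynomial in the instance size from a worst-case assumption, and uses a different reduction. Georgiev and Hopkins [GH22] earlier derived computational gaps from group privacy and high success probability, for sparse mean estimation.

## 2 Preliminaries

Graphs are finite and simple. For $C\subseteq V(G)$, let $\partial_GC$ be the set of vertices outside $C$ that have a neighbor in $C$. We write $\binom k{\le s}=\sum_{j\le s}\binom kj$, and $\mathrm H$ for entropy in nats.

The graphs $G$ and $G-v$ are *node-neighbors*. An algorithm $\mathcal A$ is *$\varepsilon$-node-private* if $\Pr[\mathcal A(G)\in E]\le e^\varepsilon\Pr[\mathcal A(G')\in E]$ for all node-neighbors $G,G'$, in either order, and all events $E$. Iterating gives *group privacy*:
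$$\Pr[\mathcal A(G)\in E]\le e^{\varepsilon|X|}\Pr[\mathcal A(G-X)\in E].\tag{2}$$
Privacy parameters add under adaptive composition, and releasing $n+\mathrm{Lap}(1/\varepsilon)$ is $\varepsilon$-node-private [DMNS06].

**Theorem 2.1 (Exponential mechanism [MT07]).** *Let $y$ range over a fixed finite set. If $|q_G(y)-q_{G'}(y)|\le1$ for all $y$ and all node-neighbors, then sampling $y$ with probability proportional to $e^{-\varepsilon q_G(y)/2}$ is $\varepsilon$-node-private.*

**Lemma 2.2 (McDiarmid [McD89]).** *If $F$ is a function of $r$ independent variables and changing one variable changes $F$ by at most 1, then $\Pr[F\le\mathbb EF-x]\le e^{-2x^2/r}$ for all $x\ge0$.*

Both hypotheses concern randomized algorithms with error at most $1/3$.

**Hypothesis 2.3 (Gap-ETH [Din16, MR17]).** There are $c>0$ and $\eta\in(0,1/2)$ such that no $O(e^{cm})$-time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $2\eta m$ clauses.

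**Hypothesis 2.4 (Quasipolynomial planted clique).** There are $c>0$ and $\delta\in(0,1/2)$ such that no $O(M^{c\ln M})$-time algorithm distinguishes $G(M,1/2)$ from $G(M,1/2)$ with a randomly planted clique of size $\lceil M^\delta\rceil$.

The latter is the Strongish Planted Clique Hypothesis of [MRS21], with an explicit constant in place of their exponent $o(\log M)$.

## 3 A Stable Relaxation for Set Systems

In this section, we define the relaxation and prove that it is accurate and stable.

A *set system* is a finite indexed family $\mathcal H=(S_i)_{i\in I}$ of finite sets, called its *members*. Members may be repeated or empty. Define
$$\mathrm{cov}(X)=|\{i:S_i\subseteq X\}|,\qquad\mathrm{opt}_k(\mathcal H)=\max_{|X|\le k}\mathrm{cov}(X),\qquad\mathcal H-X=(S_i\setminus X)_{i\in I}.$$
Fix an integer $s\ge1$ throughout the section.

**Definition 3.1 (The relaxation).** For an integer $k\ge0$, a *$k$-weighting* assigns a number $z_P\ge0$ to each set $P$ of at most $s$ elements, so that
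$$\sum_{|P|=j}z_P\le\binom kj\qquad\text{for }0\le j\le s.$$
Put $z(S)=\min\{z_P:P\subseteq S,\ |P|\le s\}$. For $J\subseteq I$, let $\mathrm{LP}_k(\mathcal H,J)$ be the maximum of $\sum_{i\in J}z(S_i)$ over all $k$-weightings. Set $\Psi^0_k=+\infty$, and for $t\ge1$ set
$$\Psi^t_k(\mathcal H)=\max_{J\subseteq\{i:\,|S_i|\le k\}}\ \min\Big\{\mathrm{LP}_k(\mathcal H,J),\ \min_{i\in J}\Psi^{t-1}_{k-|S_i|}(\mathcal H-S_i)\Big\}.\tag{3}$$
The choice $J=\emptyset$ has value 0.

In words, a member may contribute only if the claimed value survives after we commit to buying that member. This resembles conditioning in the Sherali–Adams hierarchy [SA90].

To evaluate (3), compute the recursive values and sort the indices by decreasing value. Since $\mathrm{LP}_k$ is monotone in $J$, some prefix is optimal. In total we solve at most $t|I|^t$ linear programs, each of size polynomial in $|I|$, $k$, and $\binom k{\le s}$. Every finite value in the recursion is zero or the value of one such program, so bit lengths do not grow.

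**Lemma 3.2 (Accuracy).** *Let $\mathcal H$ have $m$ empty members. If $t(s+1)>k$, then*
$$\mathrm{opt}_k(\mathcal H)\ \le\ \Psi^t_k(\mathcal H)\ \le\ m+\binom k{\le s}\big(\mathrm{opt}_k(\mathcal H)-m\big).$$

*Proof.* The lower bound holds for every $t$, by induction. Let $X$ attain $\mathrm{opt}_k$, let $J=\{i:S_i\subseteq X\}$, and let $z_P$ be the indicator of $P\subseteq X$. Then $\mathrm{LP}_k(\mathcal H,J)\ge|J|$. For $i\in J$, the set $X\setminus S_i$ shows that $\mathrm{opt}_{k-|S_i|}(\mathcal H-S_i)\ge|J|$.

We also prove the upper bound by induction on $t$. The case $t=0$ is vacuous. Let $J$ attain (3), and write $B=\binom k{\le s}\ge1$.

Suppose some $i\in J$ has $|S_i|>s$. Put $\mathcal H'=\mathcal H-S_i$ and $k'=k-|S_i|<(t-1)(s+1)$. The system $\mathcal H'$ has $m'\ge m$ empty members, and $\mathrm{opt}_{k'}(\mathcal H')\le\mathrm{opt}_k(\mathcal H)$. By induction,
$$\Psi^t_k(\mathcal H)\le\Psi^{t-1}_{k'}(\mathcal H')\le B\,\mathrm{opt}_{k'}(\mathcal H')-(B-1)m'\le B\,\mathrm{opt}_k(\mathcal H)-(B-1)m.$$

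Otherwise $z(S_i)\le z_{S_i}$ for every $i\in J$. A nonempty set of size at most $k$ occurs as a member at most $\mathrm{opt}_k(\mathcal H)-m$ times. Since $z_\emptyset\le1$ and $\sum_Pz_P\le B$, we get $\mathrm{LP}_k(\mathcal H,J)\le m+B(\mathrm{opt}_k(\mathcal H)-m)$. ∎

**Lemma 3.3 (Interleaving).** *For every element $v$,*
$$\Psi^t_k(\mathcal H)\le\Psi^t_k(\mathcal H-v)\le\Psi^t_{k+1}(\mathcal H).$$
*In particular, $\Psi^t_k$ is nondecreasing in $k$.*

*Proof.* We use induction on $t$, the case $t=0$ being trivial. For each inequality, we take a set $J$ that is optimal on the left and use it on the right. It is admissible there because deleting $v$ lowers the size of a member by 0 or 1.

For the first inequality, $z(S_i\setminus v)\ge z(S_i)$, so the LP term does not decrease. In each recursive term, $v$ is deleted and the budget does not decrease. By induction, these terms do not decrease either.

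For the second inequality, take an optimal $k$-weighting $z$ for $(\mathcal H-v,J)$, and define $z'_P=z_{P\setminus v}$. Then
$$\sum_{|P|=j}z'_P\le\binom kj+\binom k{j-1}=\binom{k+1}j$$
and $z'(S_i)\ge z(S_i\setminus v)$. Hence the LP term does not decrease. If $v\in S_i$, the recursive terms for $i$ on the two sides are identical. If $v\notin S_i$, induction gives
$$\Psi^{t-1}_{k-|S_i|}(\mathcal H-S_i-v)\le\Psi^{t-1}_{k+1-|S_i|}(\mathcal H-S_i).\qquad∎$$

The next lemma lets us discard arbitrarily many members, provided that they are spread out.

**Lemma 3.4 (Discarding members).** *Let $\mathcal H'$ be obtained from $\mathcal H$ by discarding some members. Then $\Psi^t_k(\mathcal H')\le\Psi^t_k(\mathcal H)$. Suppose further that all but at most $a$ of the discarded members can each be charged to one of their own elements, with no element charged more than $b$ times. Then*
$$\Psi^t_k(\mathcal H)\le\Psi^t_k(\mathcal H')+a+bk.$$

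*Proof.* Both claims are proved by induction on $t$. The first follows by reusing the same $J$.

For the second, take an optimal $J$ for $\mathcal H$ and remove the discarded indices. We have $z(S)\le z_\emptyset\le1$ for all $S$, and $z(S)\le z_{\{w\}}$ for $w\in S$. So the LP term drops by at most $a+b\sum_wz_{\{w\}}\le a+bk$.

Now let $i$ be a remaining index. Deleting $S_i$ invalidates at most $b|S_i|$ charges. By induction, the recursive term for $i$ drops by at most $(a+b|S_i|)+b(k-|S_i|)=a+bk$. ∎

## 4 A Stable Summary of Small Vertex Cuts

In this section, we turn a graph into a set system and prove Theorems 1.3 and 1.2. Fix $\lambda$ and $t$ as in Theorem 1.3, and let $s=\lfloor\lambda/t\rfloor$. Write $\Psi_j$ for $\Psi^t_j$. Then $t(s+1)>\lambda$, and for $j\le\lambda$,
$$\binom j{\le s}\le t^s(1+1/t)^\lambda\le A.\tag{4}$$

Fix a linear order on the vertices, inherited by induced subgraphs. For a vertex $u$ and an integer $\kappa\ge1$, let $B_\kappa(G,u)$ consist of the vertices $w$ with the following property:

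> For every $Z\subseteq V(G)\setminus\{w\}$ with $|Z|<\kappa$, the component of $w$ in $G-Z$ contains a vertex that precedes $u$.

This set contains every vertex preceding $u$, and it grows as $u$ moves later in the order. Membership of any other vertex $w$ is decided by a minimum vertex cut between $w$ and a new sink joined to the vertices preceding $u$.

**Definition 4.1 (Pieces).** For $0\le j\le\lambda$, let $\kappa_j=2\lambda+1-j$. A *$j$-piece* of $G$ is a nonempty vertex set $C$ such that $G[C]$ is connected and
$$|\partial_GC|\le j,\qquad\partial_GC\subseteq B_{\kappa_j}(G,\min C).$$
Let $\mathcal H_j(G)=(\partial_GC)_C$, indexed by the $j$-pieces.

The boundaries of pieces play a role similar to Marx's important separators [Mar06]. Our stronger connectivity requirement leaves at most one for each vertex.

**Lemma 4.2 (Structure of pieces).** *For $0\le j\le\lambda$, the following hold.*

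1. *Each vertex is the minimum of at most one $j$-piece, and $\mathcal H_j(G)$ is computable in polynomial time.*
2. *Any two $j$-pieces are disjoint or nested.*
3. *Discarding from $\mathcal H_j(G)$ a family of pieces that is a union of $b$ chains under inclusion lowers $\Psi_j$ by at most $b(j+1)$.*
4. *$f_{cc}(G)\le\Psi_j(\mathcal H_j(G))\le f_{cc}(G)+A\cdot DS_\lambda(G)$.*

*Proof.* Let $C$ be a $j$-piece with minimum $u$, and put $B=B_{\kappa_j}(G,u)$. Since $j<\kappa_j$, the choice $Z=\partial_GC$ shows that no vertex of $C$ is in $B$. As $\partial_GC\subseteq B$, the set $C$ is the component of $u$ in $G-B$. We can compute and test this candidate for every $u$. This proves Item 1.

Let $C'$ be a $j$-piece with a later minimum $u'$. It is connected and avoids $B_{\kappa_j}(G,u')\supseteq B$. So it lies in a single component of $G-B$, which proves Item 2.

Consider a chain $C_1\supsetneq\dots\supsetneq C_r$. For $i\ge2$, connectivity of $G[C_{i-1}]$ gives a vertex of $\partial_GC_i$ in $C_{i-1}\setminus C_i$. These vertices are distinct. Charge each $C_i$ with $i\ge2$ to its vertex. Doing so for every chain, we obtain Item 3 from Lemma 3.4 with $a=b$.

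For Item 4, the pieces with empty boundary are exactly the components of $G$. Let $|X|\le j$. If $\partial_GC\subseteq X$, then $\min C$ either belongs to $X$ or is the first vertex of its component in $G-X$. By Item 1,
$$\mathrm{cov}(X)\le|X|+f_{cc}(G-X)\le f_{cc}(G)+DS_\lambda(G).$$
Now apply Lemma 3.2 and (4). ∎

**Lemma 4.3 (Stability).** *For node-neighbors $G_1,G_2$, in either order, and $0\le j<\lambda$,*
$$\Psi_j(\mathcal H_j(G_1))\le\Psi_{j+1}(\mathcal H_{j+1}(G_2))+2\lambda^2.$$

*Proof.* Let the two graphs be $G$ and $G'=G-v$. For $u\ne v$, the definition of $B_\kappa$ gives
$$B_{\kappa_j}(G,u)\setminus\{v\}\subseteq B_{\kappa_{j+1}}(G',u),\qquad B_{\kappa_j}(G',u)\subseteq B_{\kappa_{j+1}}(G,u).\tag{5}$$
The first inclusion holds because $G'-Z=G-(Z\cup\{v\})$ and $\kappa_{j+1}=\kappa_j-1$. The second holds because $G'-(Z\setminus\{v\})$ is a subgraph of $G-Z$.

*Deletion ($G_1=G$).* By Lemma 4.2, the $j$-pieces containing $v$ form a chain. Discard them, losing at most $j+1\le\lambda$, and call the remaining system $\mathcal H$. By (5), each remaining piece $C$ is a $(j+1)$-piece of $G'$, with boundary $\partial_GC\setminus\{v\}$. Thus $\mathcal H-v$ is a subfamily of $\mathcal H_{j+1}(G')$. Lemmas 3.3 and 3.4 give
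$$\Psi_j(\mathcal H)\le\Psi_{j+1}(\mathcal H-v)\le\Psi_{j+1}(\mathcal H_{j+1}(G')).$$

*Insertion ($G_1=G'$).* Call a $j$-piece $C$ of $G'$ *bad* if $v\in\partial_GC$ and $v\notin B_{\kappa_{j+1}}(G,\min C)$. By (5), every other $j$-piece of $G'$ is a $(j+1)$-piece of $G$.

Suppose that $\kappa_j$ bad pieces are pairwise disjoint, and let $C$ be the one with the latest minimum. Each of the other $\kappa_{j+1}$ pieces is connected, has a neighbor of $v$, and contains a vertex preceding $\min C$. A set of fewer than $\kappa_{j+1}$ vertices misses one of them entirely. Hence $v\in B_{\kappa_{j+1}}(G,\min C)$, a contradiction.

The inclusion-minimal bad pieces are pairwise disjoint, so there are at most $\kappa_j-1\le2\lambda$ of them. The pieces containing any one of them form a chain. Therefore the bad pieces are a union of at most $2\lambda$ chains, and discarding them loses at most $2\lambda(j+1)\le2\lambda^2$.

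Let $\mathcal H=(\partial_GC)_C$ over the remaining pieces. This is a subfamily of $\mathcal H_{j+1}(G)$, and $\mathcal H-v$ is what remains of $\mathcal H_j(G')$. Lemmas 3.3 and 3.4 give
$$\Psi_j(\mathcal H-v)\le\Psi_{j+1}(\mathcal H)\le\Psi_{j+1}(\mathcal H_{j+1}(G)).\qquad∎$$

### 4.1 From Pieces to the Private Algorithm

> **Algorithm 1: Node-private number of components**
>
> **Input:** a graph $G$ and parameters $\varepsilon,\beta,N,t$.
>
> 1. Order $V(G)$ uniformly at random.
> 2. For $j=0,\dots,\lambda$, compute $\phi_j(G)=\min\{N,\ \lfloor\Psi_j(\mathcal H_j(G))\rfloor+2\lambda^2j\}$.
> 3. For $y\in\{0,\dots,N\}$, let $q_G(y)$ be the larger of $|\{j:\phi_j(G)<y\}|$ and $|\{j:\phi_j(G)>y\}|$.
> 4. Output $y$ with probability proportional to $e^{-\varepsilon q_G(y)/2}$.

*Proof of Theorem 1.3.* A uniform order on $V(G)$ restricts to a uniform order on $V(G-v)$. So it suffices to prove privacy for a fixed order. By Lemma 4.3, $\phi_j(G_1)\le\phi_{j+1}(G_2)$ for node-neighbors in either order. Thus $\phi_{j+1}(G_2)<y$ implies $\phi_j(G_1)<y$, and $\phi_j(G_1)>y$ implies $\phi_{j+1}(G_2)>y$. Each count in Step 3 therefore changes by at most 1 between neighbors, and Theorem 2.1 applies. This argument does not require $n\le N$.

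Now let $n\le N$. By Item 4 of Lemma 4.2, every $\phi_j(G)$ lies in the interval claimed by the theorem. An output outside that interval has score $\lambda+1$, while the median of the $\phi_j(G)$ has score at most $\lambda/2$. The failure probability is at most $(N+1)e^{-\varepsilon\lambda/4}\le\beta$.

Each $\mathcal H_j(G)$ has at most $n$ members. The running time follows from (4) and the discussion after Definition 3.1. ∎

*Proof of Theorem 1.2.* Choose a constant $t$ with $17\ln(et)/(\varepsilon t)\le\gamma$. Release
$$N=\max\{1,\lceil2(n+\mathrm{Lap}(2/\varepsilon))\rceil\}.$$
Then run Algorithm 1 with privacy parameter $\varepsilon/2$ and $\beta=1/(2N)$. Let $\lambda'$ be the resulting depth, and use $\min\{t,\lambda'\}$ in place of $t$. The composition is $\varepsilon$-node-private. Its running time is polynomial in $n+N$, and hence polynomial in $n$ in expectation.

Except with probability $e^{-\varepsilon n/4}$, we have $n\le N\le3n$. In that case, for large $n$, we have $t\le\lambda'\le(17/\varepsilon)\ln n$. Hence $A\le n^\gamma$ and $2\lambda'^3\le n^\gamma$. The total failure probability is at most $e^{-\varepsilon n/4}+1/(2n)\le1/n$. ∎

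## 5 Optimality Among Efficient Algorithms

In this section, we prove Theorems 1.4 and 1.5. Both reductions use the same graph. Let $\mathcal H=(S_i)_{i\in I}$ have no empty members. The $n$-vertex graph $G(\mathcal H,n)$ consists of a clique $Q$ of size $n-|I|$ containing all elements of $\mathcal H$, and one vertex with neighborhood $S_i$ for each $i\in I$.

**Lemma 5.1.** *Let $G=G(\mathcal H,n)$, and let $K\subseteq Q$ satisfy $|K|+\lambda<|Q|$. Then $f_{cc}(G-K)=1+\mathrm{cov}(K)$, and*
$$DS_\lambda(G-K)\le\lambda+\max_{Y\subseteq Q,\ |Y|\le\lambda}\big(\mathrm{cov}(K\cup Y)-\mathrm{cov}(K)\big).$$

*Proof.* The surviving part of $Q$ is nonempty and lies in one component. Every other component is a single vertex whose entire neighborhood $S_i$ has been deleted. ∎

### 5.1 A Polynomial Gap from Gap-ETH

We need set systems whose gap is exponential in the budget $k$, and whose size is a small exponential in the size of the formula.

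**Lemma 5.2.** *Fix $\eta\in(0,1/2)$, $\alpha\in(0,1)$, and an integer $R\ge1$. There is $\rho>0$ with the following property. From a 3-CNF formula with $m$ clauses, $m$ large, one can construct in time $e^{\alpha m}\mathrm{poly}(m)$ integers $k\in[\alpha m/2,\alpha m]$ and $p\ge e^{\rho m}$, and a set system $\mathcal H$ on $O(m)$ elements with at most $e^{\alpha m}$ members, all nonempty, such that:*

1. *If the formula is satisfiable, then $\mathrm{opt}_k(\mathcal H)\ge p$.*
2. *If every assignment violates at least $2\eta m$ clauses, then $\mathrm{opt}_{Rk}(\mathcal H)\le e^{-\rho m}p$.*

The members will be consistent collections of local assignments, as in [FGLSS96, Man17]. We charge for $\ell$-tuples of local assignments, so multiplying the budget by $R$ buys little additional entropy per assignment. Avoiding inconsistencies costs more entropy than that. The conditioning step is borrowed from correlation rounding [BRS11].

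*Proof.* **Constants.** Choose $\theta\in(0,1)$ with $\theta+2R\theta\ln(e/\theta)\le\eta/2$. Choose $\delta\le\alpha/20$ with $1/\delta$ a positive integer. Put
$$\sigma=\frac{\eta^2\theta^4\delta^2}{512},\qquad\xi=\frac{\sigma\theta}{16R},\qquad\ell=\Big\lceil\frac{\ln(2R)}\xi\Big\rceil,\qquad D=\frac\ell\delta,\qquad b=D^\ell.$$

**Construction.** Repeat some clauses so that their number $m'\le2m$ is a multiple of $bD$. Split them into $q=m'/b$ *blocks* of $b$ clauses, and split the blocks into $g=q/D$ *groups* of $D$ blocks.

A *label* is a block together with an assignment to its variables that satisfies its clauses. Two labels *conflict* if they disagree on a variable. Distinct labels of the same block conflict. So in case 2, a conflict-free set has at most $(1-\eta)q$ labels.

There are two kinds of elements:

- all ordered $\ell$-tuples of labels from a common group, with repetition allowed;
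- $D^{\ell-1}$ separate copies of each label.

The members are indexed by the conflict-free $g\times3\ell$ arrays $Y$ whose row $j$ consists of labels from group $j$. The member $S_Y$ contains all copies of all entries of $Y$, and every $\ell$-tuple whose coordinates all occur in one row of $Y$. The number of arrays is at most
$$(D8^b)^{3\ell g}\le e^{9b\ell g}=e^{9\delta m'}\le e^{\alpha m}.$$

Put $k_0=2gD^\ell=2m'/D\le\alpha m$ and $p=D^{3\ell g}$. We prove both items with budget $k_0$. Replacing each element by $\lfloor\alpha m/k_0\rfloor$ twins then scales both budgets by that factor and gives $k\in[\alpha m/2,\alpha m]$.

**Item 1.** A satisfying assignment selects $D$ labels in each group. Their tuples and copies form a set of $k_0$ elements. This set contains $S_Y$ for each of the $p$ arrays made of selected labels.

**Item 2.** Fix $X$ with $|X|\le Rk_0$ and $\mathrm{cov}(X)>0$. Let $Y$ be uniform among the arrays with $S_Y\subseteq X$. Its law is invariant under permutations of the columns. Let $T$ be its first $\ell$ columns, and let $T_j$ be row $j$ of $T$.

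Each value of $T_j$ is a tuple of group $j$ that lies in $X$. Since $|X|\le2RgD^\ell$, concavity of the logarithm gives
$$\mathrm H(T)\le\sum_j\mathrm H(T_j)\le g\ln(2RD^\ell)\le\ell g(\ln D+\xi).\tag{6}$$

Let $\mu_j$ be the conditional law of $Y_{j,\ell+1}$ given $T$, and define the function of $T$
$$h=\frac1g\sum_j\mathrm H(\mu_j)-\ln D.$$
For each $i\le\ell$, exchangeability and the fact that conditioning reduces entropy give
$$\mathrm H(Y_{j,\ell+1}\mid T)\le\mathrm H(Y_{j,i}\mid Y_{j,1},\dots,Y_{j,i-1}).$$
The average of the right side over $i$ is $\mathrm H(T_j)/\ell$. By (6),
$$\mathbb Eh\le\xi.\tag{7}$$

Fix a value of $T$. For a label $w$ of group $j$, put $x_w=D\mu_j(w)$. Then $\sum_wx_w=q$, and
$$q(1+h)=\sum_wx_w\ln(e/x_w).\tag{8}$$
If $x_w>0$, then $X$ contains all $D^{\ell-1}$ copies of $w$. So at most $2Rq$ terms in (8) are nonzero. The function $x\ln(e/x)$ is at most 1 and increases on $(0,1]$. In particular, $h\le2R-1$.

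Let $\nu$ be the law of a $g\times2\ell$ array with independent entries, those in row $j$ having law $\mu_j$. We claim that
$$h\ge-\theta\quad\Longrightarrow\quad\nu(\text{conflict-free})\le e^{-2\ell g\sigma}.\tag{9}$$

To see this, let $W=\{w:x_w\ge\theta\}$. By (8),
$$q(1-\theta)\le|W|+2Rq\,\theta\ln(e/\theta),$$
so $|W|\ge(1-\eta/2)q$. Take a maximal family of disjoint conflicting pairs $(w,w')$ in $W$. The unmatched labels are conflict-free, so there are at least $\eta q/4$ pairs.

Let $F$ count the pairs for which $w$ occurs in the first $\ell$ columns of the $\nu$-random array and $w'$ occurs in the last $\ell$. A label of $W$ occurs in $\ell$ given columns with probability at least $1-e^{-\theta\delta}\ge\theta\delta/2$. Hence $\mathbb EF\ge\eta\theta^2\delta^2q/16$. There are $2\ell g=2\delta q$ entries, and changing one changes $F$ by at most 1. By Lemma 2.2,
$$\Pr[F=0]\le e^{-\eta^2\theta^4\delta^3q/256}=e^{-2\ell g\sigma}.$$
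A conflict-free array has $F=0$, which proves (9).

Let $P$ be the conditional law of the last $2\ell$ columns of $Y$, given the fixed value of $T$. By exchangeability, $P$ and $\nu$ have the same single-entry marginals. Thus
$$\mathrm H(P)=2\ell\sum_j\mathrm H(\mu_j)-\mathrm{KL}(P\,\|\,\nu).$$
As $P$ is supported on conflict-free arrays, $\mathrm{KL}(P\,\|\,\nu)\ge-\ln\nu(\text{conflict-free})$. Write $\pi=\Pr[h\ge-\theta]$. Averaging over $T$ and using (9), we get
$$\mathrm H(Y\mid T)\le2\ell g\,(\ln D+\mathbb Eh-\sigma\pi).$$

If $\pi\ge\theta/(4R)$, then $\mathbb Eh-\sigma\pi\le\xi-4\xi$ by (7). Otherwise, $h\le2R-1$ gives $\mathbb Eh\le-\theta+2R\pi\le-\theta/2\le-3\xi$. In both cases $\mathrm H(Y\mid T)\le2\ell g(\ln D-3\xi)$. Adding (6) yields
$$\ln\mathrm{cov}(X)=\mathrm H(Y)\le\ln p-5\xi\ell g.$$
Finally, $\ell g\ge\delta m/b$. So $\rho=5\xi\delta/b$ gives Item 2, and $p\ge e^{5\xi\ell g}\ge e^{\rho m}$. ∎

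*Proof of Theorem 1.4.* Increasing $\varepsilon$ or $\tau$ only enlarges the class of algorithms, so assume that both are integers and at least 2. Let $c,\eta$ be as in Hypothesis 2.3. Apply Lemma 5.2 with
$$R=\lceil5\varepsilon a\rceil,\qquad\alpha=\min\{1/2,\ c/(5\varepsilon\tau)\},$$
and set $\gamma=\rho/(10\varepsilon\alpha)$. Suppose that $\mathcal A$ has the stated guarantees.

Given a formula, build $\mathcal H$ and $G=G(\mathcal H,n)$ with $n=\lceil e^{4\varepsilon k}\rceil$. Since $n\ge e^{2\alpha m}$, the graph is well defined and $|Q|\ge n/2$ for large $m$. Also $\lambda=a\ln n\le Rk$ and $n^\gamma=O(e^{0.4\rho m})$. Accept if $\mathcal A(G)>p$.

In case 2 of Lemma 5.2, apply Lemma 5.1 with $K=\emptyset$. With probability at least $1-1/n$,
$$\mathcal A(G)\le1+n^\gamma\big(\lambda+1+e^{-\rho m}p\big)<p.$$

In case 1, some set $K$ of at most $k$ vertices has $f_{cc}(G-K)>p$. The left inequality in (1) gives $\Pr[\mathcal A(G-K)\le p]\le2/n$. By (2),
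$$\Pr[\mathcal A(G)\le p]\le2e^{\varepsilon k}/n=o(1).$$

Stopping $\mathcal A$ after ten times its expected time bound adds at most $1/10$ to the error. The test then takes time $n^\tau\mathrm{poly}(m)=O(e^{cm})$, contradicting Gap-ETH. ∎

### 5.2 Two-Sided Error

An algorithm with two-sided error may underestimate $f_{cc}(G-K)$ if $G-K$ itself has large down-sensitivity. We therefore need an instance that becomes insensitive once $K$ is deleted.

*Proof of Theorem 1.5.* Assume $\tau\ge2$, and let $c,\delta$ be as in Hypothesis 2.4. Put $\alpha=\min\{1/2,\ c/(2\tau)\}$ and $\gamma=\alpha/4$. Suppose that $\mathcal A$ has the stated guarantees. For a planted clique instance on $M$ vertices, set
$$L=\ln M,\qquad k_0=\lceil L^{3/2}\rceil,\qquad r=\lceil\alpha L\rceil,\qquad n=M^{r+1}.$$
For large $M$, we have $\alpha L^2\le\ln n\le L^2$, and so $\lambda\le L^{2a}$.

Let $\Gamma$ be the subgraph induced by $\lceil2k_0M^{1-\delta}\rceil$ random vertices. Let $\mathcal H$ consist of the $r$-cliques of $\Gamma$, and let $G=G(\mathcal H,n)$. Accept if $\mathcal A(G)\ge\frac12\binom{k_0}r$. With the same cutoff as before, this takes time $O(M^{c\ln M})$.

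Let $K$ be the set of planted vertices in $\Gamma$. It is empty in the unplanted case. In the planted case, $k_0\le|K|\le3k_0$ with probability $1-o(1)$, by Chebyshev's inequality. Put $k=\max\{|K|,k_0\}$. With probability $1-o(1)$, the following also hold in $\Gamma$:

- (a) Every vertex outside $K$ has at most $0.6k$ neighbors in $K$.
- (b) Every set $S$ of at least $20L$ vertices outside $K$ has a vertex with at most $\frac34|S|$ neighbors in $S$.

Indeed, by Hoeffding's inequality, (a) fails with probability at most $Me^{-0.02k_0}$. Similarly, (b) fails with probability at most $\sum_{x\ge20L}M^xe^{-x(x-1)/16}$. Assume that all these events hold.

We cover cliques by a few small sets, in the manner of Kleitman and Winston [KW82]. Let $S\subseteq V(\Gamma)\setminus K$ have size at most $\min\{\lambda,(4/3)^i\}$. We claim that there are at most $\lambda^i$ *containers*, each of size at most $20L+i$, such that every clique in $S$ lies in one of them.

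If $|S|<20L$, use $S$ itself. This covers $i=0$. Otherwise, repeatedly remove a vertex given by (b) until fewer than $20L$ vertices remain, and use the remainder as one container. Any other clique has a first removed vertex $y$. The rest of that clique lies among the at most $\frac34|S|$ neighbors that $y$ had when it was removed. Apply induction to this neighborhood, and add $y$ to its containers. The total is at most $(|S|-1)\lambda^{i-1}+1\le\lambda^i$, as claimed.

Let $d=\lceil\log_{4/3}\lambda\rceil=O(\ln L)$, and let $Y\subseteq V(\Gamma)\setminus K$ have size at most $\lambda$. An $r$-clique in $K\cup Y$ that is not inside $K$ contains some $y\in Y$. It lies in the union of a container for $Y$ and the neighborhood of $y$ in $K$. This union has size at most $20L+d+0.6k\le2k/3$. Therefore
$$\mathrm{cov}(K\cup Y)-\mathrm{cov}(K)\le\lambda^{d+1}(2/3)^r\binom kr.$$
Here $\lambda^{d+1}=e^{o(r)}$ and $\binom kr\ge2^r$. By Lemma 5.1, for large $M$,
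$$DS_\lambda(G-K)+1\le e^{-r/3}\binom kr.$$
Since $e^{\gamma\sqrt{\ln n}}\le e^{r/4}$, the error of $\mathcal A$ on $G-K$ is $o\big(\binom kr\big)$, except with probability at most $2/n$.

In the unplanted case, $G-K=G$ is connected and $k=k_0$. So the test rejects with probability $1-o(1)$. In the planted case, $f_{cc}(G-K)=1+\binom kr$. So $\mathcal A(G-K)$ falls below the threshold with probability at most $2/n$. By (2), $\mathcal A(G)$ does so with probability at most $2e^{3\varepsilon k_0}/n=o(1)$. Including the cutoff, the error is below $1/3$ in both cases, contradicting Hypothesis 2.4. ∎

## 6 Conclusion

For constant $\varepsilon$, the number of connected components can be released node-privately in polynomial time with error within any fixed power $n^\gamma$ of the down-sensitivity at logarithmic depth. For one-sided error, Gap-ETH rules out a factor of $n^{o(1)}$. For two-sided error, our bounds leave the range between $e^{\Omega(\sqrt{\ln n})}$ and $n^\gamma$ open. Both lower bounds assume failure probability at most $1/n$, and we do not know whether allowing constant failure probability helps.
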